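# On the power of nonlinear encoders for approximating linear temporal relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jiang & Li (2022) bound the error of a linear recurrent encoder-decoder with an $N$-dimensional coding vector by the tail of the singular values of the target. We determine how far the resulting rates can be improved by making the model nonlinear. We keep their norm and their linear targets, take scalar inputs, and count only the code size, leaving the widths free.

Our main result is a lower bound for each individual target. With any continuous encoder and any decoder, the error is at least a constant times the $KN$-th singular value of the target under the best reweighting of the two time axes. Both constants are universal. For smooth targets with exponentially decaying memory, a ReLU recurrent encoder with a linear decoder attains every power rate of these singular values up to a factor $\sqrt{\log N}$, which cannot be removed in general.

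It follows that nonlinearity improves the convergence exponent by at most $1/2$. On the class of smoothness $\alpha$ this gain is attained: the optimal worst-case error has order $N^{-\alpha-1/2}$, against $N^{-\alpha}$ for linear models.

## 1 Introduction

An encoder-decoder passes everything it knows about the input sequence through a coding vector. The dimension $N$ of this vector is a resource shared by all versions of the architecture, whatever networks are placed on either side of it.

Li, Jiang & Li (2022), referred to below as LJL, studied this resource when both the target and the model are linear. They proved an error bound of order $N^{-\alpha}$ for targets of smoothness $\alpha$ with exponentially decaying memory. They also proved a finer bound, which for large widths reduces to a multiple of the singular value tail $(\sum_{n>N}\sigma_n^2)^{1/2}$.

These results leave two questions open. Can a nonlinear model approximate the same targets with a smaller code? And must the singular values decay whenever some architecture succeeds with a small code? We answer both for scalar inputs and unrestricted widths. The contributions are the following.

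1. We prove an inverse theorem for every target with an integrable kernel. No model with a continuous encoder has error below a constant times $\sigma^*_{KN}$, the optimally reweighted singular value. This holds for each $N$, with no assumption on smoothness or on the decay of the spectrum.
2. We show that these numbers determine the exact convergence exponent of nonlinear models on every target in the smooth classes of LJL. One ReLU term in the encoder suffices to attain this exponent.
3. We show that continuous encoders gain at most $1/2$ in the exponent over linear models, on every target. On the smooth classes the gain equals $1/2$, both in the worst case and for a Baire-generic target.

**Organisation.** Section 2 discusses earlier work, and Section 3 defines the targets and models. The results are stated in Section 4 and proved in the appendices.

**Notations.** Bold letters denote functions of time or families of functionals. We write $|\cdot|$ for the Euclidean norm and $(\psi\otimes a)(t,s)=\psi(t)a(s)$. The letter $C$ denotes universal constants, and $C_\alpha$ denotes constants depending only on $\alpha$. Their values may change between lines.

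## 2 Related work

The functional approach to sequence approximation was developed for linear RNNs by Li et al. (2021) and extended to encoder-decoders by LJL. Inverse theorems in this line of work, such as that of Wang et al. (2024), deduce decay of memory from stable approximability. Our inverse theorem concerns the size of the code. For linear models, the worst-case sharpness of $N^{-\alpha}$ follows from known bounds for low-rank approximation in $L^1$ (Malykhin, 2020, Statement 4.2).

Approximation with continuous encoders is the subject of manifold widths (DeVore et al., 1989). The closest lower bound to ours is the exact value for the identity $\ell_\infty^n\to\ell_1^n$, due to Khodulev (1989). Siegel (2024) reproved it by applying the Borsuk–Ulam theorem to a clipped sphere, and we borrow that device. We obtain the corresponding estimate, up to constants in the error and the index, for every matrix acting from $\ell_\infty$ to $\ell_1$.

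General comparisons between linear and nonlinear widths of an operator lose a factor of order $N$ (Krieg et al., 2024; see also Ullrich, 2026). For entropy numbers, sharper comparisons are known under type 2 hypotheses (Gordon et al., 1987), which $L^\infty$ does not satisfy. Our proof uses a change of density in the spirit of Lewis (1978). It also uses the Gaussian truncation familiar from Grothendieck's theorem (Pisier, 2012).

The mechanism behind our upper bounds is classical. It is the estimate of Kashin (1977) for widths of Euclidean balls, which we use in the form given by Carl & Pajor (1988). An additional $1/2$ in the exponent appears for integral operators with Hölder kernels in Carl et al. (1988). Our encoder is related to the truncation algorithm of Lyubarskii & Vershynin (2010) and the thresholding dynamics of Rozell et al. (2008).

## 3 Problem formulation

**Targets.** Let $\mathcal B$ be the unit ball of $C_0((-\infty,0],\mathbb R)$. For $a\in L^1(0,\infty)$, put $\langle a,\boldsymbol x\rangle=\int_0^\infty a(s)x_{-s}\,ds$. Following LJL (Lemma B.1), a *target* is a family
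$$H_t(\boldsymbol x)=\langle\rho(t,\cdot),\boldsymbol x\rangle,\qquad \rho\in L^1([0,\infty)^2),$$
which we identify with $\rho$. Their norm also makes sense for nonlinear models:
$$\|\boldsymbol H-\widehat{\boldsymbol H}\|=\int_0^\infty\sup_{\boldsymbol x\in\mathcal B}|H_t(\boldsymbol x)-\widehat H_t(\boldsymbol x)|\,dt. \tag{1}$$
If the integrand is not measurable, we take the upper integral. For a linear model with kernel $\hat\rho$, (1) equals $\|\rho-\hat\rho\|_{L^1}$.

For an integer $\alpha\ge1$, let $\mathcal C_\alpha$ consist of the kernels $\rho\in C^\alpha([0,\infty)^2)$ for which $e^{t+s}\partial_t^k\partial_s^l\rho$ vanishes at infinity whenever $k+l\le\alpha$. This is a Banach space under
$$\gamma(\rho)=\max_{k+l\le\alpha}\ \sup_{t,s\ge0}e^{t+s}|\partial_t^k\partial_s^l\rho(t,s)|,$$
and $\|\rho\|_{L^1}\le\gamma(\rho)$. These are conditions (34)–(36) of LJL, with the unit of time chosen so that their decay rate $\beta$ equals one.

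**Three classes of models.** The linear model of LJL is
$$\dot h_s=Wh_s+Ux_s,\qquad v=Qh_0\in\mathbb R^N,\qquad \widehat H_t(\boldsymbol x)=c^\top e^{Vt}Pv, \tag{2}$$
where $W,V$ are stable and $h_{-\infty}=0$.

The *ReLU model* keeps $h$ and the decoder. Its code is $v_0\in\mathbb R^N$, where $v_s$ is the bounded solution on $(-\infty,0]$ of
$$\dot v_s=-\mu v_s+\kappa B^\top S(Lh_s-Bv_s),\qquad S(z)=\mathrm{ReLU}(z-1)-\mathrm{ReLU}(-z-1). \tag{3}$$
Here $\mu,\kappa>0$, the matrices $L,B$ are parameters, and $S$ acts coordinatewise.

A *continuous-code model* is any family $\widehat H_t(\boldsymbol x)=D_t(E(\boldsymbol x))$, with $E:\mathcal B\to\mathbb R^N$ continuous and $D_t$ arbitrary. This covers every architecture whose decoder sees the input only through a continuously varying code. It does not cover decoders that attend to the input directly.

We write $e_N^{\rm lin}$, $e_N^{\rm relu}$ and $e_N^{\rm cont}$ for the infimum of (1) over the respective class, with code size $N$ and all other dimensions free.

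**Proposition 3.1.** *The number $e_N^{\rm lin}(\rho)$ is the $L^1$ distance from $\rho$ to the kernels of rank at most $N$. Equation (3) has a unique bounded solution, and $v_0$ is a Lipschitz function of $\boldsymbol x$. In particular, $e_N^{\rm cont}\le\min\{e_N^{\rm lin},e_N^{\rm relu}\}$.*

**Reweighted singular values.** Singular values require an inner product on each time axis, and the norm (1) does not single one out. We therefore optimise over this choice.

**Definition 3.1.** A *weight* is a strictly positive probability density on $[0,\infty)$. For weights $p,q$, let $\|\rho\|_{p,q}$ be the least $A\in[0,\infty]$ such that
$$\Big|\iint\rho(t,s)y(t)x(s)\,ds\,dt\Big|\le A\|y\|_{L^2(p)}\|x\|_{L^2(q)}$$
for all bounded measurable $x,y$. Call $(p,q)$ *admissible* if this number is finite. The kernel $\rho/\sqrt{p\otimes q}$ then defines a bounded operator on $L^2(0,\infty)$. Let $\sigma_n(p,q)$ be its distance in operator norm from the operators of rank less than $n$. Taking infima over admissible pairs, set
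$$\sigma_n^*=\inf_{p,q}\sigma_n(p,q),\qquad \tau_N^*=\inf_{p,q}\Big(\sum_{n>N}\sigma_n(p,q)^2\Big)^{1/2}.$$

For a compact operator, $\sigma_n(p,q)$ is the usual singular value. Up to the factor $(\alpha+1)^2$, the singular values of LJL are those of the particular pair $p=q=p_0$, where
$$p_0(t)=(\alpha+1)^{-1}e^{-t/(\alpha+1)}.$$

## 4 Approximation results

### 4.1 A universal lower bound

We begin with the main result, which applies to each target separately.

**Theorem 4.1.** *There are universal constants $K\in\mathbb N$ and $C$ such that, for every $\rho\in L^1([0,\infty)^2)$ and every $N\ge1$,*
$$\sigma_{KN}^*(\rho)\le C\,e_N^{\rm cont}(\rho).$$

Appendix B gives the proof. For a given encoder, it finds opposite inputs that share a code but have well separated outputs.

**Remark 4.1.** Reweighting is necessary. Take a smooth $\rho$ supported in $[0,1]^2$, of rank at least $KN$, and consider $w^\alpha\rho(t/w,s/w)$ as $w\to0$. These targets stay bounded in $\mathcal C_\alpha$. Their errors $e_N^{\rm cont}$ are proportional to $w^{\alpha+2}$, whereas $\sigma_{KN}(p_0,p_0)$ has order $w^{\alpha+1}$.

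### 4.2 General approximation rates

We next consider the worst case over the smooth class.

**Theorem 4.2.** *For all integers $\alpha,N\ge1$,*
$$C_\alpha^{-1}N^{-\alpha-1/2}\le\sup_{\gamma(\rho)\le1}e_N^{\rm cont}(\rho)\le\sup_{\gamma(\rho)\le1}e_N^{\rm relu}(\rho)\le C_\alpha N^{-\alpha-1/2},$$
*where $\rho$ ranges over $\mathcal C_\alpha$.*

The two bounds are proved in Appendices C and D. The corresponding supremum of $e_N^{\rm lin}$ has order $N^{-\alpha}$. Thus linear models are polynomially suboptimal, although every target is linear.

Informally, the fine-scale part of a target can give a large output at any chosen time, but a single input cannot make it large at most times. A linear code must guard against all these inputs at once. The term $S$ in (3) responds only to the errors that are large for the input actually received.

**Remark 4.2.** The gain depends on the order of the supremum and the integral in (1). Suppose the error is instead $\sup_{\boldsymbol x\in\mathcal B}\int|H_t(\boldsymbol x)-\widehat H_t(\boldsymbol x)|\,dt$. Then the best linear error at code size $KN$ is at most $C$ times the best continuous-code error at size $N$. This is also proved in Appendix B.

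### 4.3 Approximation rates via reweighted singular values

We now return to individual targets.

**Theorem 4.3.** *Every target satisfies $e_N^{\rm lin}\le\tau_N^*$. If $\rho\in\mathcal C_\alpha$, then for all integers $M,N\ge1$,*
$$e_{2N}^{\rm relu}\le C\sqrt{\frac{\log(2+M/N)}{N}}\ \tau_N^*+\frac{C_\alpha\gamma(\rho)}{M}. \tag{4}$$

The first bound is the large-width form of Theorem 4.3 of LJL, with the weights left free. The second divides it by $\sqrt N$, up to a logarithm. Together with Theorem 4.1, it characterises the attainable rates. Write $\operatorname{rate}(z)=\sup\{\theta:z_N=O(N^{-\theta})\}$.

**Corollary 4.1.** *For every target and every $\theta>1/2$,*
$$e_N^{\rm cont}=O(N^{-\theta})\ \Longrightarrow\ \sigma_N^*=O(N^{-\theta})\ \Longrightarrow\ e_N^{\rm lin}=O(N^{1/2-\theta}).$$
*If $\rho\in\mathcal C_\alpha$, then $\sigma_N^*=O(N^{-\theta})$ also implies $e_N^{\rm relu}=O(N^{-\theta}\sqrt{\log N})$, and*
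$$\operatorname{rate}(e^{\rm cont})=\operatorname{rate}(e^{\rm relu})=\operatorname{rate}(\sigma^*).$$

Both results are proved in Appendix C. Neither the exponent $1/2$ nor the logarithm can be improved, as the examples in Appendix D show.

**Theorem 4.4.** *Fix an integer $\alpha\ge1$.*

1. *For all $\rho$ in a residual subset of $\mathcal C_\alpha$, we have $\operatorname{rate}(e^{\rm lin})=\alpha$ and $\operatorname{rate}(e^{\rm relu})=\alpha+1/2$.*
2. *For each $\theta>\alpha+1/2$ there is a target $\rho\in\mathcal C_\alpha$ with $\sigma_N^*=O(N^{-\theta})$ and*
$$\limsup_{N\to\infty}\frac{e_N^{\rm cont}}{N^{-\theta}\sqrt{\log N}}>0.$$

## 5 Conclusion

Once the time axes are reweighted, singular values constrain every encoder-decoder with a continuous code. For smooth linear targets with exponentially decaying memory, they give the exact convergence exponent of nonlinear models. Linear models can miss this exponent by $1/2$, and never by more.

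Our results count only the coding dimension. We do not bound the widths or time constants of the ReLU model, and we do not treat training or nonlinear targets.

## A Properties of models and weights

An *exponential polynomial* is a finite linear combination of $e^{-js}$, $j\ge1$. These functions are dense in $L^1(0,\infty)$, by the substitution $u=e^{-s}$ and the Weierstrass theorem.

*Proof of Proposition 3.1.* The kernel of (2) has rank at most $N$. Conversely, take $V=W=-\operatorname{diag}(1,\dots,m)$ and $c=U=(1,\dots,1)^\top$. By choosing $m,P,Q$, we realise any sum of $N$ products of exponential polynomials. Density proves the first claim.

With $y=Lh_s$, the right side of (3) is $-\nabla_v\Phi(v,y)$, where
$$\Phi(v,y)=\tfrac\mu2|v|^2+\tfrac\kappa2|S(y-Bv)|^2. \tag{5}$$
Since $|S(z)|$ is the distance from $z$ to a cube, $\Phi$ is $\mu$-strongly convex in $v$. Its gradient is globally Lipschitz. Hence the distance between two solutions with the same input contracts by at least $e^{-\mu T}$ over time $T$.

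Solutions started from zero at time $-T$ are therefore uniformly bounded and converge, as $T\to\infty$, to the unique bounded solution. For two inputs, the same differential inequality gives $|v_0-v_0'|\le\mu^{-1}\kappa\|B\|\sup_s|Lh_s-Lh_s'|$. ∎

**Lemma A.1.** *(i) If $(p,q)$ is admissible and the weights $p',q'$ satisfy $p'\ge\omega p$, $q'\ge\omega q$ with $\omega>0$, then $(p',q')$ is admissible and $\sigma_n(p',q')\le\sigma_n(p,q)/\omega$.*

*(ii) Every target has an admissible pair, and $\sigma_n^*(\rho)\le\sigma_n^*(\rho')+\|\rho-\rho'\|_{L^1}$.*

*Proof.* In (i), the new operator is the old one multiplied on each side by a function bounded by $\omega^{-1/2}$.

For (ii), let $k=\rho-\rho'$ and $b>\|k\|_{L^1}$. Choose weights with $bp_1(t)\ge\int|k(t,s)|\,ds$ and $bq_1(s)\ge\int|k(t,s)|\,dt$. Cauchy–Schwarz gives $\|k\|_{p_1,q_1}\le b$. Taking $\rho'=0$ shows that admissible pairs exist.

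Given $a>\sigma_n^*(\rho')$, choose a pair $(p,q)$ admissible for $\rho'$ and a kernel $F$ of rank less than $n$ with $\|\rho'-F\|_{p,q}\le a$. Put $p_2=(ap+bp_1)/(a+b)$, and define $q_2$ likewise. This pair is admissible for $\rho$ by (i). Moreover,
$$a\|y\|_{L^2(p)}\|x\|_{L^2(q)}+b\|y\|_{L^2(p_1)}\|x\|_{L^2(q_1)}\le(a+b)\|y\|_{L^2(p_2)}\|x\|_{L^2(q_2)}.$$
Hence $\|\rho-F\|_{p_2,q_2}\le a+b$. ∎

## B The universal lower bound

### B.1 Preliminaries

We use Brouwer's theorem and the Borsuk–Ulam theorem. The latter says that an odd continuous map $\mathbb S^{k-1}\to\mathbb R^j$ has a zero when $j<k$.

We also use Gaussian concentration. If $g$ is standard Gaussian and $F$ is $\lambda$-Lipschitz, then $\operatorname{Var}F(g)\le\lambda^2$ and $\mathbb P(|F(g)-\mathbb EF(g)|>\epsilon)\le2e^{-\epsilon^2/(2\lambda^2)}$.

Finally, write $w(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$ for the Gaussian width.

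**Theorem B.1** (Pajor & Tomczak-Jaegermann, 1986). *Let $Z\subset\mathbb R^m$ be compact, convex and symmetric, and let $\ell\ge1$. There is a linear map $\Gamma:\mathbb R^m\to\mathbb R^\ell$ such that $|z|\le Cw(Z)/\sqrt\ell$ for all $z\in Z\cap\ker\Gamma$.*

### B.2 Proofs

The main step is a statement about matrices. For a vector $p$, let $D_p=\operatorname{diag}(p)$.

**Proposition B.1.** *There are universal constants $K\in\mathbb N$ and $c_*>0$ with the following property. Let $T\in\mathbb R^{m\times n}$, $N\ge1$ and $\lambda>0$. Suppose that*
$$\sigma_{KN}(D_p^{-1/2}TD_q^{-1/2})\ge2\lambda$$
*for all strictly positive probability vectors $p,q$. Then for every continuous $E:[-1,1]^n\to\mathbb R^N$ there is an $x\in[-1,1]^n$ with $E(x)=E(-x)$ and $\|Tx\|_1\ge c_*\lambda$.*

*Proof.* By scaling, assume $\lambda=1$.

**Step 1: choosing the weights.** Let $f(\sigma)=\min\{1,(\sigma-1)_+\}$. For given $p,q$, take a singular value decomposition
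$$A=D_p^{-1/2}TD_q^{-1/2}=\sum_j\sigma_ju_jw_j^\top.$$
Set $f_j=f(\sigma_j)$ and $\Delta=\sum_jf_j$. The hypothesis gives $\Delta\ge KN$. Define new probability vectors by
$$p_a'=\frac1{2m}+\frac1{2\Delta}\sum_jf_ju_j(a)^2,\qquad q_b'=\frac1{2n}+\frac1{2\Delta}\sum_jf_jw_j(b)^2.$$
The sums are diagonal entries of $f((AA^\top)^{1/2})$ and $f((A^\top A)^{1/2})$, so they depend continuously on $(p,q)$. We obtain a continuous self-map of the compact convex set of pairs with $p_a\ge1/(2m)$ and $q_b\ge1/(2n)$. From now on, let $(p,q)$ be a fixed point. Then
$$\sum_jf_ju_j(a)^2\le2\Delta p_a,\qquad \sum_jf_jw_j(b)^2\le2\Delta q_b. \tag{6}$$

Let $\Box_q=\{\xi:|\xi_b|\le\sqrt{q_b}\text{ for all }b\}$, define $\Box_p$ likewise, and put $[z]=\sum_a\sqrt{p_a}\,|z_a|$. The substitution $\xi=D_q^{1/2}x$ maps the cube onto $\Box_q$. It gives $|\xi|\le1$ and $\|Tx\|_1=[A\xi]$.

For all $y,z\in\mathbb R^m$ and $\Lambda>0$,
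$$\langle y,z\rangle\le\Lambda[z]+\operatorname{dist}(y,\Lambda\Box_p)\,|z|. \tag{7}$$
If $Y$ is a centred Gaussian vector with $\mathbb EY_a^2\le2p_a$ for all $a$, then
$$\mathbb E\operatorname{dist}(Y,\Lambda\Box_p)\le1/\Lambda. \tag{8}$$
Indeed, $(|Y_a|-\Lambda\sqrt{p_a})_+\le Y_a^2/(4\Lambda\sqrt{p_a})$ and $\mathbb EY_a^4\le12p_a^2$. So the expected squared distance is at most $3/(4\Lambda^2)$. The same holds with $q$ in place of $p$.

**Step 2: a sphere of inputs.** Summing over the indices with $f_j>0$, for which $\sigma_j>1$, define
$$X(g)=\Delta^{-1/2}\sum_j\sqrt{f_j}\,g_jw_j,\qquad Y(g)=\Delta^{-1/2}\sum_j\sqrt{f_j}\,\sigma_j^{-1}g_ju_j.$$
Then $A^\top Y(g)=X(g)$ and $|Y(g)|\le|X(g)|\le\Delta^{-1/2}|g|$. The three functions
$$F_1=|X|,\qquad F_2=\operatorname{dist}(X,10\Box_q),\qquad F_3=\operatorname{dist}(Y,400\Box_p)$$
are thus $\Delta^{-1/2}$-Lipschitz in $g$. For standard Gaussian $g$ we have $\mathbb EF_1^2=1$, so $\sqrt{1-1/\Delta}\le\mathbb EF_1\le1$. By (6) and (8), $\mathbb EF_2\le1/10$ and $\mathbb EF_3\le1/400$.

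Put $\epsilon=1/1200$, $c_1=\epsilon^2/(4\log(3/\epsilon))$ and $k=\lfloor c_1\Delta\rfloor$. Let $G$ be a standard Gaussian matrix with $k$ columns. Take an $\epsilon$-net of $\mathbb S^{k-1}$ with at most $(3/\epsilon)^k$ points. The probability that $|F_i(G\zeta)-\mathbb EF_i|>\epsilon$ for some $i$ and some net point $\zeta$ is at most
$$6(3/\epsilon)^ke^{-\epsilon^2\Delta/2}\le6e^{-\epsilon^2\Delta/4}.$$
This is less than one when $K$ is large. Fix a $G$ for which no such deviation occurs, and write $X_\zeta=X(G\zeta)$ and $Y_\zeta=Y(G\zeta)$.

By the net bound on $F_1$, the linear map $\zeta\mapsto X_\zeta$ has norm at most $(1+\epsilon)/(1-\epsilon)\le2$. So does $\zeta\mapsto Y_\zeta$. The deviations are therefore at most $3\epsilon=1/400$ on the whole sphere. For every unit $\zeta$ we obtain
$$|X_\zeta|\ge0.9,\qquad\operatorname{dist}(X_\zeta,10\Box_q)\le0.2,\qquad\operatorname{dist}(Y_\zeta,400\Box_p)\le1/200.$$

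Let $10\xi_\zeta$ be the Euclidean projection of $X_\zeta$ onto $10\Box_q$, and let $z_\zeta=A\xi_\zeta$. The map $\zeta\mapsto\xi_\zeta\in\Box_q$ is odd and continuous. Furthermore,
$$\langle Y_\zeta,z_\zeta\rangle=\langle X_\zeta,\xi_\zeta\rangle\ge\tfrac1{10}|X_\zeta|(|X_\zeta|-0.2)\ge0.06.$$
By (7),
$$0.06\le400[z_\zeta]+|z_\zeta|/200. \tag{9}$$

**Step 3: controlling the large singular values.** To use (9) we need to control $|z_\zeta|$, although $\|A\|$ may be arbitrarily large. Let $\Pi$ be the orthogonal projection onto the span of the $u_j$ with $\sigma_j\ge2$. Put $\ell=\lfloor k/2\rfloor$. For $K\ge5/c_1$ we have $\ell\ge c_1\Delta/4$ and $N+\ell<k$.

For $\Lambda>0$, consider
$$Z=\{\Pi z:\Lambda[z]+|z|/\Lambda\le1\}.$$
Let $g'$ be standard Gaussian in $\mathbb R^m$. Since $f_j=1$ when $\sigma_j\ge2$, (6) shows that $Y'=\Delta^{-1/2}\Pi g'$ satisfies the hypothesis of (8). By (7),
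$$w(Z)\le\sqrt\Delta\,\big(1+\Lambda\,\mathbb E\operatorname{dist}(Y',\Lambda\Box_p)\big)\le2\sqrt\Delta.$$
Theorem B.1 gives $\Gamma:\mathbb R^m\to\mathbb R^\ell$ such that $Z\cap\ker\Gamma$ lies in the ball of some universal radius $C_1$. This radius does not depend on $\Lambda$, so we may take $\Lambda=2C_1$. By homogeneity, $\Gamma\Pi z=0$ implies $|\Pi z|\le\frac12\Lambda^2[z]+\frac12|z|$.

Also, $|z_\zeta-\Pi z_\zeta|\le2|\xi_\zeta|\le2$. Consequently,
$$\Gamma\Pi z_\zeta=0\quad\Longrightarrow\quad|z_\zeta|\le4+\Lambda^2[z_\zeta]. \tag{10}$$

**Step 4: two inputs with the same code.** Let $x_\zeta=D_q^{-1/2}\xi_\zeta$. The map
$$\zeta\mapsto\big(E(x_\zeta)-E(-x_\zeta),\ \Gamma\Pi z_\zeta\big)\in\mathbb R^{N+\ell}$$
is odd and continuous on $\mathbb S^{k-1}$, so it has a zero. At that point, (9) and (10) give
$$\|Tx_\zeta\|_1=[z_\zeta]\ge\frac{0.04}{400+\Lambda^2/200}=:c_*.\qquad∎$$

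*Proof of Theorem 4.1.* We may assume $\sigma_{KN}^*(\rho)>0$. Fix a continuous encoder $E$ and $0<\delta<\sigma_{KN}^*(\rho)$. Choose $\rho'$ with $\|\rho-\rho'\|_{L^1}\le\delta$ that is constant on the cells $I_a\times I_b$ of a finite grid and zero outside it. Let $T_{ab}=\iint_{I_a\times I_b}\rho'$.

Given positive probability vectors $p,q$, spread the masses $(1-\eta)p_a$ and $(1-\eta)q_b$ uniformly over the intervals. Put the remaining mass $\eta$ outside the grid. For these weights, the singular values of $\rho'$ are those of $(1-\eta)^{-1}D_p^{-1/2}TD_q^{-1/2}$. Letting $\eta\to0$ and using Lemma A.1, we see that Proposition B.1 applies with $2\lambda=\sigma_{KN}^*(\rho)-\delta$.

Choose continuous functions $0\le\chi_b\le1$, supported inside $I_b$, with mean $1/2$ on $I_b$. Identify a point $\xi$ of the cube with the input $x_{-s}=\sum_b\xi_b\chi_b(s)$. Its output under $\rho'$ has $L^1$ norm $\|T\xi\|_1/2$. Hence some $\boldsymbol x\in\mathcal B$ satisfies
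$$E(\boldsymbol x)=E(-\boldsymbol x),\qquad\int_0^\infty|H_t(\boldsymbol x)|\,dt\ge c_*\lambda/2-\delta. \tag{11}$$
For any decoder, linearity of $H_t$ gives
$$E(\boldsymbol x)=E(-\boldsymbol x)\quad\Longrightarrow\quad|H_t(\boldsymbol x)|\le\max_\pm|H_t(\pm\boldsymbol x)-D_t(E(\pm\boldsymbol x))|. \tag{12}$$
Integrate in $t$ and let $\delta\to0$. ∎

*Proof of Remark 4.2.* By (11) and the triangle inequality in $L^1$, the same lower bound holds with the supremum outside the integral. Conversely, if $\|\rho-F\|_{p,q}\le a$, then testing against sign functions gives $\int|\langle(\rho-F)(t,\cdot),\boldsymbol x\rangle|\,dt\le a$ on $\mathcal B$. Approximating $F$ as in Proposition 3.1 shows that the best linear error at code size $KN$ is at most $\sigma_{KN}^*$. ∎

## C Upper bounds

### C.1 Basics

**Theorem C.1** (Carl & Pajor, 1988). *Let $b_1,\dots,b_M$ lie in the unit ball of a real Hilbert space, and let $k\ge1$. There is a subspace $\mathcal V\subset\mathbb R^M$ of dimension at most $k$ such that, for all $x$,*
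$$\operatorname{dist}_{\ell_\infty}\big((\langle b_i,x\rangle)_i,\mathcal V\big)\le C\sqrt{\log(2+M/k)/k}\ \|x\|.$$

This is the dual form of their bound for the Gelfand numbers of the map $\ell_1^M\ni z\mapsto\sum z_ib_i$. The space $\mathcal V$ is the annihilator of the subspace on which that map is small.

**Lemma C.1.** *Let $q$ be a weight. Suppose that $\rho=F+\sum_{j=1}^JG_j+\rho_{\rm rem}$ in $L^1$, where $F$ has rank at most $k_0$ and $G_j=\sum_{i=1}^{M_j}\psi_{ji}\otimes a_{ji}$. If $k_1,\dots,k_J$ are positive integers and $N\ge\sum_{j=0}^Jk_j$, then*
$$e_N^{\rm relu}(\rho)\le\|\rho_{\rm rem}\|_{L^1}+C\sum_{j=1}^J\sqrt{\frac{\log(2+M_j/k_j)}{k_j}}\ \sum_i\|\psi_{ji}\|_{L^1}\big\|a_{ji}/\sqrt q\big\|_{L^2}.$$

*Proof.* We discard zero terms and assume the right side is finite.

**Step 1: a subspace of outputs.** For $\boldsymbol x\in\mathcal B$, the function $\sqrt{q(s)}\,x_{-s}$ lies in the unit ball of $L^2$. For each $j$, apply Theorem C.1 to the normalised functions $a_{ji}/\sqrt q$, and then undo the normalisation coordinatewise. This gives a subspace of dimension at most $k_j$, with tolerance $C\sqrt{\log(2+M_j/k_j)/k_j}\,\|a_{ji}/\sqrt q\|_{L^2}$ in coordinate $i$. For $F$, use the whole space $\mathbb R^{k_0}$ with tolerance zero.

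Take the direct sum and relabel. Then $\rho-\rho_{\rm rem}=\sum_{i=1}^M\psi_i\otimes a_i$, and we have tolerances $\epsilon_i$ and a subspace $\mathcal V\subset\mathbb R^M$ of dimension at most $N$. For every $\boldsymbol x\in\mathcal B$, some $z\in\mathcal V$ satisfies $|\langle a_i,\boldsymbol x\rangle-z_i|\le\epsilon_i$ for all $i$. It remains to approximate this kernel with error arbitrarily close to $\sum_i\epsilon_i\|\psi_i\|_{L^1}$.

**Step 2: the encoder.** Fix $\delta>0$. Choose exponential polynomials with $\|a_i-\hat a_i\|_{L^1}\le\delta$, and put $\hat\epsilon_i=\epsilon_i+\delta$. With $W,U$ as in Appendix A, choose $L$ so that $y_s=Lh_s$ satisfies $(y_0)_i=\langle\hat a_i,\boldsymbol x\rangle/\hat\epsilon_i$. There is a constant $A$ with $|y_s|,|\dot y_s|\le A$ for all $s$ and all $\boldsymbol x\in\mathcal B$.

Let the columns of $B$ be an orthonormal basis of $\operatorname{diag}(\hat\epsilon)^{-1}\mathcal V$, padded with zero columns. For each input there is a $\bar v$ with $S(y_0-B\bar v)=0$ and $|\bar v|\le A+\sqrt M$.

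Set $\kappa=\mu/\eta^2$, and let $v^*(y)$ minimise (5). This minimiser does not depend on $\mu$, and strong convexity makes it $\eta^{-2}$-Lipschitz in $y$. Comparison with $\bar v$ gives
$$|S(y_0-Bv^*(y_0))|\le\eta(A+\sqrt M).$$
The bounded function $d_s=|v_s-v^*(y_s)|$ satisfies $\dot d_s\le-\mu d_s+A\eta^{-2}$ almost everywhere. Hence $d_0\le A/(\mu\eta^2)$. Taking first $\eta$ small and then $\mu$ large, we get $\|y_0-Bv_0\|_\infty\le1+\delta$ on all of $\mathcal B$. Therefore
$$|\langle a_i,\boldsymbol x\rangle-\hat\epsilon_i(Bv_0)_i|\le(1+\delta)(\epsilon_i+\delta)+\delta.$$

**Step 3: the decoder.** The output $\sum_i\psi_i(t)\hat\epsilon_i(Bv_0)_i$ is a combination of $N$ fixed integrable functions. Its coefficients are the entries of $v_0$, which are bounded on $\mathcal B$. Replacing these functions by sufficiently close exponential polynomials costs at most $\delta$ in (1), and gives a decoder of the form (2). Let $\delta\to0$. ∎

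### C.2 Proofs

We use the change of variables of LJL. For $\rho\in\mathcal C_\alpha$, write
$$\rho(t,s)=p_0(t)p_0(s)R(u,u'),\qquad u=e^{-t/(\alpha+1)},\quad u'=e^{-s/(\alpha+1)}.$$
The derivative $\partial_u^kR$ is $u^{-k-1}(u')^{-1}$ times a fixed linear combination of $\partial_t^i\rho$, $i\le k$. Since $|\partial_t^i\rho|\le\gamma(\rho)(uu')^{\alpha+1}$,
$$|\partial_u^kR|\le C_\alpha\gamma(\rho)\quad\text{on }(0,1]^2,\qquad k\le\alpha. \tag{13}$$
This correspondence preserves $L^1$ norms and ranks. With $q=p_0$, a term $\psi(u)a(u')$ of $R$ contributes $\|\psi\|_{L^1[0,1]}\|a\|_{L^2[0,1]}$ to the inner sum in Lemma C.1.

*Proof of the upper bound in Theorem 4.2.* Let $\gamma(\rho)\le1$. On each dyadic interval of length $2^{-j}$, replace $R$ by its Taylor polynomial in $u$ of degree $\alpha-1$ about the midpoint. The result $R_j$ has rank at most $\alpha2^j$, and $\|R-R_j\|_\infty\le C_\alpha2^{-j\alpha}$ by (13).

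Expand $R_j-R_{j-1}$ in a rescaled fixed Lagrange basis on each interval. This gives $\alpha2^j$ terms $\psi\otimes a$, each with $\|\psi\|_{L^1}\le C_\alpha2^{-j}$ and $\|a\|_\infty\le C_\alpha2^{-j\alpha}$.

Apply Lemma C.1 with $F$ corresponding to $R_J$ and with remainder $R-R_{2J}$. For $1\le l\le J$, assign $2^{J-l}$ coordinates to $R_{J+l}-R_{J+l-1}$. The code size is at most $(\alpha+1)2^J$, and the error is at most
$$C_\alpha\Big(2^{-2J\alpha}+2^{-J(\alpha+1/2)}\sum_{l\ge1}\sqrt l\,2^{-l(\alpha-1/2)}\Big)\le C_\alpha2^{-J(\alpha+1/2)}.$$
Choose the largest $J\ge0$ with $(\alpha+1)2^J\le N$. For $N\le\alpha$, use the zero model. ∎

*Proof of Theorem 4.3.* Take an admissible pair with $\tau^2=\sum_{n>N}\sigma_n(p,q)^2<\infty$. If there is none, the bounds are vacuous. The associated operator is Hilbert–Schmidt. Truncating its singular value decomposition gives $\rho=F+G$, with $\operatorname{rank}F\le N$ and $\iint G^2/(p\otimes q)=\tau^2$. By Cauchy–Schwarz,
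$$\|G\|_{L^1}\le\int_0^\infty\big\|G(t,\cdot)/\sqrt q\big\|_{L^2}\,dt\le\tau. \tag{14}$$
This proves the linear bound.

For (4), divide $[0,\infty)$ into intervals $I_1,\dots,I_M$ of equal $p_0$-mass. Put $\psi_i=Mp_0\mathbf 1_{I_i}$, so that $\|\psi_i\|_{L^1}=1$. For a kernel $k$, define
$$\mathcal Ak=\sum_{i=1}^M\psi_i\otimes\int_{I_i}k(t,\cdot)\,dt.$$
Applied to $\rho$, this averages $R$ in $u$ over intervals of length $1/M$. By (13), $\|\rho-\mathcal A\rho\|_{L^1}\le C_\alpha\gamma(\rho)/M$.

The kernel $\mathcal AF$ has rank at most $N$. By Minkowski's inequality and (14), the inner sum of Lemma C.1 for $\mathcal AG$ is at most $\tau$. Apply the lemma with $k_0=k_1=N$, and take the infimum over weights. ∎

*Proof of Corollary 4.1.* The first implication follows from Theorem 4.1, since $\sigma_n^*$ is non-increasing.

Suppose that $\sigma_n^*\le An^{-\theta}$ for all $n$, with $A>0$, and fix $N$. For $j\ge0$, choose admissible weights with $\sigma_{2^jN}(p^{(j)},q^{(j)})\le2A(2^jN)^{-\theta}$. Put $\omega_j=1/((j+1)(j+2))$, $p=\sum_j\omega_jp^{(j)}$ and $q=\sum_j\omega_jq^{(j)}$. By Lemma A.1,
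$$(\tau_N^*)^2\le\sum_{j\ge0}2^jN\,\omega_j^{-2}\,4A^2(2^jN)^{-2\theta}=O(N^{1-2\theta}),$$
because $\theta>1/2$. Theorem 4.3, with $M=\lceil N^\theta\rceil$, gives both asserted upper bounds.

For $\rho\in\mathcal C_\alpha$, Theorems 4.1 and 4.2 give
$$\operatorname{rate}(\sigma^*)\ge\operatorname{rate}(e^{\rm cont})\ge\operatorname{rate}(e^{\rm relu})\ge\alpha+1/2.$$
The ReLU bound therefore applies to every $\theta$ between $1/2$ and $\operatorname{rate}(\sigma^*)$. So the three rates agree. ∎

## D Examples

### D.1 A family of kernels

We use the clipped sphere of Siegel (2024, Proposition 2 and its proof). For $1\le j<n$, there is an odd continuous map $\mathbb S^j\to[-1,1]^n$ all of whose values have at least $n-j$ coordinates equal to $\pm1$.

**Lemma D.1.** *Let $k$ be a power of two, let $r\ge1$ be an integer, and suppose $n=kr\ge8$. There is a smooth kernel $\rho_{k,r}$, supported in $[0,1]^2$ and of rank at most $n$, with the following properties.*

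1. *Its operator norm on $L^2[0,1]$ is at most $Cn^{-1/2}$.*
2. *It satisfies $\gamma(\rho_{k,r})\le C_\alpha\sqrt r\,(11^rk)^\alpha$.*
3. *For $N\le n/4$, it satisfies $e_N^{\rm cont}(\rho_{k,r})\ge C^{-1}\sqrt{r/n}$.*

*Proof.* **Step 1: a finite set of directions.** Let $\mathcal Z$ be the set of integer points in $\mathbb R^r$ of norm at most $2\sqrt r$. Comparing volumes gives $|\mathcal Z|\le(2.5\sqrt{2\pi e})^r\le11^r$.

Take a uniform point of $\sqrt r\,\mathbb S^{r-1}$. Round its coordinates independently to adjacent integers, without bias, and let $\nu$ be the resulting law on $\mathcal Z$. List each $\omega\in\mathcal Z$ exactly $\lceil|\mathcal Z|\nu(\omega)\rceil$ times. This gives $\omega_1,\dots,\omega_J$ with $J\le2|\mathcal Z|$, and the uniform law on the list dominates $\nu/2$.

The list is invariant under signed permutations of coordinates. Hence $J^{-1}\sum_j\omega_j\omega_j^\top=bI$ for some $0<b\le4$. For a compact symmetric convex $Z_0\subset\mathbb R^r$, Jensen's inequality and $\mathbb E|g|\le\sqrt r$ give
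$$w(Z_0)\le\int\sup_{y\in Z_0}\langle\omega,y\rangle\,d\nu(\omega)\le\frac2J\sum_j\sup_{y\in Z_0}\langle\omega_j,y\rangle. \tag{15}$$

**Step 2: the kernel.** Let $\mathsf H$ be a $k\times k$ Hadamard matrix. Regard $\xi\in\mathbb R^n$ as a $k\times r$ array, and let $(\mathsf H\xi)_i$ be the $i$-th row of $\mathsf H\xi$. With $M=kJ$, define an $M\times n$ matrix by
$$\mathsf G\xi=\big(\langle\omega_j,(\mathsf H\xi)_i\rangle\big)_{i\le k,\ j\le J}.$$
Its entries are at most $2\sqrt r$ in absolute value, and $\|\mathsf G\|\le2\sqrt M$.

Fix a smooth $\phi\ge0$, compactly supported in $(0,1)$, with integral one. Set
$$\rho_{k,r}(t,s)=\sum_{a=1}^M\sum_{b=1}^n\mathsf G_{ab}\,\phi(Mt-a+1)\,\phi(ns-b+1).$$
Its operator norm is $\|\phi\|_{L^2}^2\|\mathsf G\|/\sqrt{Mn}$, which proves property 1. Property 2 follows from $M,n\le2\cdot11^rk$.

**Step 3: the lower bound.** Choose a continuous $0\le\chi\le1$, compactly supported in $(0,1)$ and equal to one on $\operatorname{supp}\phi$. For $\xi\in[-1,1]^n$, let $x^\xi_{-s}=\sum_b\xi_b\chi(ns-b+1)$. Then
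$$H_t(\boldsymbol x^\xi)=\frac1n\sum_a\phi(Mt-a+1)(\mathsf G\xi)_a.$$

Consider a model with continuous encoder $E$. Let $e(t)$ be an integrable majorant of the integrand in (1), and put $\mathcal E=\int e$. Define $e_{ij}$ as $nM$ times the integral of $e$ over the time interval belonging to row $(i,j)$. By (12), the equality $E(\boldsymbol x^\xi)=E(-\boldsymbol x^\xi)$ forces $\mathsf H\xi$ to lie in
$$Z=\{y\in\mathbb R^{k\times r}:|\langle\omega_j,y_i\rangle|\le e_{ij}\text{ for all }i,j\}.$$
This is a product of $k$ compact symmetric convex sets. Applying (15) to each gives $w(Z)\le(2/J)\sum_{i,j}e_{ij}\le2kn\mathcal E$.

Take $\ell=\lfloor n/4\rfloor$. Theorem B.1 gives $\Gamma$ with $|y|\le Ck\sqrt n\,\mathcal E$ on $Z\cap\ker\Gamma$. Since $N+\ell\le n/2$, the Borsuk–Ulam theorem on the clipped sphere gives a $\xi$ with
$$|\xi|^2\ge n/2,\qquad E(\boldsymbol x^\xi)=E(-\boldsymbol x^\xi),\qquad\Gamma\mathsf H\xi=0.$$
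Thus $\sqrt{kn/2}\le|\mathsf H\xi|\le Ck\sqrt n\,\mathcal E$. This gives $\mathcal E\ge C^{-1}k^{-1/2}$, which is property 3. ∎

### D.2 Proofs

*Proof of the lower bound in Theorem 4.2.* Take $r=1$ and a power of two $k\in[8N,16N)$. Divide $\rho_{k,1}$ by the bound in property 2, and apply property 3. ∎

*Proof of Theorem 4.4, part 1.* By Malykhin (2020, Statement 4.2), the worst-case error of rank-$N$ approximation in $L^1$ over the unit ball of $C^\alpha([0,1]^2)$ has order $N^{-\alpha}$. Functions in this ball extend to elements of $\mathcal C_\alpha$ of norm at most $C_\alpha$. Hence
$$\sup_{\gamma(\rho)\le1}e_N^{\rm lin}(\rho)\ge C_\alpha^{-1}N^{-\alpha}. \tag{16}$$

For integers $j,l\ge1$, consider the set of $\rho\in\mathcal C_\alpha$ with $e_N^{\rm lin}(\rho)\le jN^{-\alpha-1/l}$ for all $N$. It is closed, by Proposition 3.1. Suppose it contained a ball. Since $e_{2N}^{\rm lin}(\rho-\rho')\le e_N^{\rm lin}(\rho)+e_N^{\rm lin}(\rho')$, we would get $e_{2N}^{\rm lin}\le2jN^{-\alpha-1/l}$ on a ball about zero. This contradicts (16).

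So $\operatorname{rate}(e^{\rm lin})\le\alpha$ outside a meagre set. For such targets, Theorem 4.2 and Corollary 4.1 give
$$\alpha+\tfrac12\le\operatorname{rate}(e^{\rm relu})\le\operatorname{rate}(e^{\rm lin})+\tfrac12\le\alpha+\tfrac12.\qquad∎$$

*Proof of Theorem 4.4, part 2.* Choose $\delta>0$ with $\alpha(1+\delta)<\theta-1/2$. For large powers of two $k$, take $r=\lfloor\delta\log_{11}k\rfloor$ and $n=kr$. By property 2, $\gamma(n^{1/2-\theta}\rho_{k,r})\to0$ as $k\to\infty$.

We can therefore select a subsequence $\rho_j=n_j^{1/2-\theta}\rho_{k_j,r_j}$ with
$$b_j:=\sum_{i<j}n_i\le n_j/8,\qquad\sum_{i>j}\gamma(\rho_i)\le n_j^{-\theta}.$$
Let $\rho=\sum_j\rho_j\in\mathcal C_\alpha$.

Suppose $b_j<N\le b_{j+1}$, so that $N\le2n_j$. The terms before $\rho_j$ have total rank less than $N$. Using weights that approach the uniform density on $[0,1]$, property 1 gives $\sigma_N^*(\sum_{i\le j}\rho_i)\le Cn_j^{-\theta}$. By Lemma A.1, the remaining terms add at most $n_j^{-\theta}$. Hence $\sigma_N^*(\rho)=O(N^{-\theta})$.

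Now take $N=\lfloor n_j/8\rfloor$. Appending $b_j$ linear coordinates to a code lets the decoder subtract the output of $\sum_{i<j}\rho_i$ exactly. Since $N+b_j\le n_j/4$, property 3 gives
$$e_N^{\rm cont}(\rho)\ge e_{N+b_j}^{\rm cont}(\rho_j)-n_j^{-\theta}\ge\big(C^{-1}\sqrt{r_j}-1\big)n_j^{-\theta}.$$
Finally, $n_j$ is comparable to $N$ and $r_j$ is comparable to $\log N$. ∎
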